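# A short convergence proof for corrector-predictor methods for sufficient linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the convergence theorems for the corrector-predictor methods of Gurtuna, Petra, Potra, Shevchenko and Vancea. For a solvable $P_*(\kappa)$ horizontal linear complementarity problem and a positive, sufficiently centered starting point, the method of order $m$ drives the complementarity gap and the residual to zero. It needs $O((1+\kappa)\sqrt nL)$ iterations if the starting point is almost feasible, and $O((1+\kappa)^2nL)$ iterations if it is sufficiently large. The variant for problems with a strictly complementary solution has Q-order at least $m+1$. The variant for general problems, where $m\ge2$, has Q-order at least $(m+1)/2$. The original proof of these orders relies on the analytic continuation of weighted central paths to the boundary. Here they follow from Gaussian elimination, Hoffman's error bound and one estimate for the Newton system.

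**Keywords** Linear complementarity · Corrector-predictor · Polynomial complexity · Superlinear convergence

## 1 Introduction

The predictor-corrector method of Mizuno, Todd and Ye [11] was carried over by Miao [10] to linear complementarity problems with $P_*(\kappa)$ matrices, a class studied by Kojima et al. [8]. Miao's method needs the value of $\kappa$. Gurtuna et al. [4] removed this requirement by performing the corrector first and using line searches in both steps. Their main results are a rate for the first order method [4, Theorem 4], global convergence and complexity bounds for infeasible methods of any order [4, Theorem 6], and the Q-orders of those methods [4, Theorem 7]. These are Theorems 1, 2 and 3 below. The algorithms are unchanged, and no lemma of [4] is assumed.

The deepest of the three results is the last. It requires bounds on the Taylor coefficients of the predictor that remain valid as the iterates approach the boundary. In [4] they are taken from a theorem of Stoer and Wechs [14]. That theorem states that the weighted infeasible central paths exist and extend analytically to the boundary, jointly in the weights and in the path parameter or its square root. Related analyses of high order methods are given in [13, 15, 18]. Güler [3] and Halická [5] treated the derivatives of central paths in linear programming, and Sturm [16] studied the first two derivatives for monotone problems. For semidefinite optimization, the recent analysis in [12] assumes a uniform regularity condition on the predictor.

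The present proof is shorter in three places.

1. *The Stoer–Wechs theorem is not needed.* We rescale the predictor polynomial itself. The rescaled constraints have polynomial coefficients and are $P_*(\kappa)$ with the same $\kappa$. The ordinary Newton estimate therefore bounds each derivative in terms of the preceding ones. We never construct a central path, its limit, or a Jacobian at the boundary.
2. *The Catalan number estimates of [4, 19] are not needed.* The complexity bound comes from the fact that $S\mapsto\frac14+S^2$ maps $[0,\frac12]$ into itself.
3. *There is only one step length analysis.* All three theorems follow from inequality (12).

Several ingredients are known. Rescaling by powers of the path parameter, followed by elimination in the constraints, is the usual route to analyticity results such as those of [5, 14]. The three orders of magnitude in Lemma 5 are known from [7, 14]. Lemmas 1 and 3 and the corrector estimate are standard (see [4, 8, 13]), and the first order computation is essentially that of [4]. Item 2 is Cauchy's method of majorants applied to partial sums. The contribution is the way these are combined, above all in Lemma 6.

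Ma, Végh and Vladu [9] recently gave a sharp, scale invariant form of the Newton estimate. They also obtained a square root dependence on $\kappa$, with a higher power of $n$, for a different method. We do not improve the dependence on $\kappa$ or $n$ found in [4].

**Conventions** Products, quotients and roots of vectors are componentwise, $e$ is the vector of ones, and $\|\cdot\|$ is the Euclidean norm. Vectors in $\mathbb R^{2n}$ are written $z=(x,s)$ and $w=(u,v)$, and $\mu(z)=x^Ts/n$. We assume $n\ge2$, as do the estimates of [4] (see (48) there). We fix $\beta\in(0,1)$ and put
$$\varpi=1+\beta/\sqrt2,\qquad M=(1+\sqrt8\,\kappa)\sqrt n .$$

## 2 The sufficient complementarity problem and its Newton systems

Let $A=[Q\ R]\in\mathbb R^{n\times2n}$ and $b\in\mathbb R^n$. The horizontal linear complementarity problem (HLCP) is
$$Az=b,\qquad xs=0,\qquad z=(x,s)\ge0. \tag{1}$$
Its solution set is $\mathcal F^*$, and $r(z)=Az-b$ is the residual. The problem is *nondegenerate* if some solution satisfies $x^*+s^*>0$.

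For $w=(u,v)$ let
$$P_+=\sum_i\max\{u_iv_i,0\},\qquad P_-=\sum_i\max\{-u_iv_i,0\}.$$
The matrix $A$ and the HLCP are called $P_*(\kappa)$, where $\kappa\ge0$, if
$$Aw=0\quad\Longrightarrow\quad P_-\le(1+4\kappa)P_+ . \tag{2}$$
The last inequality is the same as $-u^Tv\le4\kappa P_+$. They are *skew symmetric* if $Aw=0$ implies $u^Tv=0$, and then $\kappa=0$ can be used.

By Väliaho's theorem [17] and the equivalences in [1], an HLCP is sufficient in the sense of Cottle, Pang and Venkateswaran [2] exactly when it is $P_*(\kappa)$ for some $\kappa$. We use only (2), and assume it throughout.

Fix $z^0>0$, put $\tau_0=\mu(z^0)$ and $r^0=r(z^0)$, and assume that $\|x^0s^0-\tau_0e\|\le\beta\tau_0$. Call a pair $(z,\tau)$ *admissible* if
$$z>0,\qquad 0<\tau\le\tau_0,\qquad \|xs-\tau e\|\le\beta\tau,\qquad r(z)=(\tau/\tau_0)\,r^0 .$$
Such a pair satisfies
$$(1-\beta)\tau e\le xs\le(1+\beta)\tau e,\qquad \mu(z)\le(1+\beta/\sqrt n)\tau\le\varpi\tau . \tag{3}$$

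For $z>0$ write $D=\operatorname{diag}\sqrt{s/x}$ and $\|w\|_z^2=\|Du\|^2+\|D^{-1}v\|^2$.

**Lemma 1** *Let $A$ be any $P_*(\kappa)$ matrix and let $z>0$. Then $A$ has rank $n$, and the system*
$$su+xv=a,\qquad Aw=d \tag{4}$$
*has a unique solution. Put $\tilde a=a/\sqrt{xs}$. For every $g$ with $Ag=d$,*
$$\|w\|_z\le\sqrt{1+2\kappa}\,\|\tilde a\|+(1+\sqrt{2+4\kappa})\,\|g\|_z . \tag{5}$$
*If $d=0$, then also*
$$\|uv\|\le\frac{1+\sqrt8\,\kappa}{\sqrt8}\,\|\tilde a\|^2. \tag{6}$$

*Proof* Let $w$ be a solution with $d=0$. From $Du+D^{-1}v=\tilde a$ we get $4u_iv_i\le\tilde a_i^2$, so $P_+\le\|\tilde a\|^2/4$. By (2),
$$\|w\|_z^2=\|\tilde a\|^2-2u^Tv\le(1+2\kappa)\|\tilde a\|^2,\qquad \|uv\|\le\sqrt{P_+^2+P_-^2}\le(\sqrt2+4\kappa)P_+ .$$
The second estimate gives (6). The first shows that $a=d=0$ forces $w=0$. Hence the square system (4) is nonsingular and $A$ has rank $n$.

For general $d$, apply the first estimate to $w-g$. Its scaled right-hand side has norm at most $\|\tilde a\|+\sqrt2\|g\|_z$, and (5) follows. □

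## 3 The corrector-predictor iteration and the first order method

The method has parameters $\sigma\in\{0,1\}$ and an integer $m\ge1+\sigma$. The value $\sigma=0$ is intended for nondegenerate problems. An iteration starts from an admissible pair $(z,\tau)$.

The *corrector* solves
$$su+xv=\tau e-xs,\qquad Aw=0. \tag{7}$$
It moves to a point $\bar z=z+\bar\theta w$, with $\bar\theta\in[0,1]$ chosen to minimize $\bar\beta=\|\bar x\bar s/\tau-e\|$.

For the *predictor*, let $c_i$ be the coefficient of $\theta^i$ in $(1-\theta)^{1+\sigma}$. The vectors $w^i=(u^i,v^i)$, $1\le i\le m$, are found successively from
$$\bar su^i+\bar xv^i=c_i\bar x\bar s-h^i,\qquad Aw^i=c_i\,r(\bar z),\qquad\text{where } h^i=\sum_{\substack{j+l=i\\1\le j,l\le m}}u^jv^l . \tag{8}$$
Put
$$\bar z(\theta)=\bar z+\sum_{i=1}^m\theta^iw^i,\qquad \bar\tau(\theta)=(1-\theta)^{1+\sigma}\tau,\qquad E(\theta)=\sum_{i=m+1}^{2m}\theta^ih^i .$$
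Since $m\ge1+\sigma$, comparison of coefficients gives the polynomial identities
$$\bar x(\theta)\bar s(\theta)=(1-\theta)^{1+\sigma}\bar x\bar s+E(\theta),\qquad r(\bar z(\theta))=(1-\theta)^{1+\sigma}r(\bar z). \tag{9}$$
The step length $\theta^+$ is the largest number in $[0,1]$ such that
$$\|\bar x(\theta)\bar s(\theta)-\bar\tau(\theta)e\|\le\beta\,\bar\tau(\theta)\qquad\text{for all }\theta\in[0,\theta^+]. \tag{10}$$

> **Algorithm 1** (corrector-predictor method of order $m$ [4])
> For $k=0,1,\dots$:
> 1. Set $(z,\tau)=(z^k,\tau_k)$ and compute $\bar z$ by the corrector.
> 2. Compute $w^1,\dots,w^m$ from (8) and $\theta^+$ from (10).
> 3. Set $z^{k+1}=z^+:=\bar z(\theta^+)$ and $\tau_{k+1}=\tau^+:=\bar\tau(\theta^+)$. Stop if $\theta^+=1$.

This is Algorithm 3 of [4], and for $m=1$, $\sigma=0$, $r^0=0$ it is Algorithm 2 of [4]. It makes no use of $\kappa$. We write $\mu_k=\mu(z^k)$ and $r^k=r(z^k)$.

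**Lemma 2** *The pair $(\bar z,\tau)$ is admissible, and*
$$\bar\beta\le(1-\theta)\beta+\theta^2\,\frac{(1+\sqrt8\kappa)\beta^2}{\sqrt8(1-\beta)}\qquad\text{for all }\theta\in[0,1]. \tag{11}$$
*In particular,*
$$\beta-\bar\beta\ge\Delta:=\frac{(1-\beta)\beta(1-\beta/\sqrt8)}{1+\sqrt8\kappa}.$$
*If $\theta^+<1$, then $(z^+,\tau^+)$ is admissible. If $\theta^+=1$, then $z^+\in\mathcal F^*$. In both cases*
$$(\beta-\bar\beta)\,\tau^+\le\|E(\theta^+)\| . \tag{12}$$

*Proof* Along the corrector direction,
$$(x+\theta u)(s+\theta v)-\tau e=(1-\theta)(xs-\tau e)+\theta^2uv .$$
In (7) we have $\|\tilde a\|^2\le\beta^2\tau/(1-\beta)$, so (6) gives (11). The choice $\theta=(1-\beta)/(1+\sqrt8\kappa)$ gives $\beta-\bar\beta\ge\Delta$. Since $\bar\beta<1$, we have $\bar x\bar s>0$. Also $s\bar x+x\bar s=(2-\bar\theta)xs+\bar\theta\tau e>0$. Thus $\bar z>0$, and the residual is unchanged.

By (10), no component of $\bar z(\theta)$ vanishes while $\theta\le\theta^+$ and $\theta<1$. Continuity and (9) then give both assertions about $z^+$.

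Inequality (12) is trivial if $\theta^+=1$. Otherwise (10) holds with equality at $\theta^+$, and (9) yields $\beta\tau^+\le\bar\beta\tau^++\|E(\theta^+)\|$. □

If the algorithm stops, it has found a solution, and we regard the sequences as constant from then on. Statements about Q-orders refer to runs that do not stop.

Let $K_\varepsilon$ be the least $K$ such that $\max\{(x^k)^Ts^k,\|r^k\|\}\le\varepsilon$ for all $k\ge K$. Put
$$L_\varepsilon=\log\frac{\max\{n\tau_0,\|r^0\|\}}{\varepsilon},$$
and take $\varepsilon$ small enough that $L_\varepsilon>0$. By (3) and the identity $r^k=(\tau_k/\tau_0)r^0$, for any $\Theta>0$,
$$\tau_{k+1}\le\exp(-1/\Theta)\,\tau_k\ \text{ for all }k\quad\Longrightarrow\quad K_\varepsilon\le\big\lceil\Theta\,(L_\varepsilon+\beta/\sqrt n)\big\rceil. \tag{13}$$

To state the first order result, define
$$\psi(\alpha)=\frac{\sqrt8}{1+\sqrt{1+8\alpha}},\qquad \alpha_0=\frac{\varpi}{(1-\beta)\beta(\sqrt8-\beta)},\qquad \alpha_1=\frac{1-\beta}{\beta(\sqrt8-(1+\sqrt8)\beta)} .$$

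**Theorem 1** *Let the HLCP be $P_*(\kappa)$, and let $m=1$, $\sigma=0$, $r^0=0$. Then*
$$\tau_{k+1}\le\big(1-\psi(\alpha_0)/M\big)\tau_k\qquad\text{for all }k.$$
*If the HLCP is skew symmetric and $\beta<2/(2+\sqrt2)$, then $\mu_k=\tau_k$ and $\tau_{k+1}\le(1-\psi(\alpha_1)/\sqrt n)\tau_k$. If the HLCP is nondegenerate, then $(\tau_k)$ and $(\mu_k)$ converge Q-quadratically to zero.*

*Proof* Here $E(\theta)=\theta^2u^1v^1$, and $\|\tilde a\|^2=n\mu(\bar z)$ in (8). By (6) and (12),
$$1-\theta^+\le\frac{(1+\sqrt8\kappa)\,n\mu(\bar z)}{\sqrt8\,(\beta-\bar\beta)\,\tau}\,(\theta^+)^2\le\alpha M^2(\theta^+)^2$$
with $\alpha=\alpha_0$.

In the skew symmetric case we take $\kappa=0$. Both steps preserve the equality $\mu=\tau$, because their directions satisfy $u^Tv=0$. Using (11) with $\theta=1$, we obtain the same inequality with $\alpha=\alpha_1$.

In either case, since $M\ge\sqrt2$,
$$\theta^+\ge\frac2{1+\sqrt{1+4\alpha M^2}}\ge\frac{\psi(\alpha)}M .$$
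The last assertion is a special case of Theorem 3, whose proof does not use the present theorem. □

By (13), the first order method has $K_\varepsilon\le\lceil M(L_\varepsilon+\beta/\sqrt n)/\psi(\alpha_0)\rceil$.

## 4 The higher order infeasible method

From now on $\mathcal F^*\ne\emptyset$, and $r^0$ is arbitrary.

### 4.1 Technical results

For $z^*\in\mathcal F^*$ define
$$\zeta^*=\frac{(x^0)^Ts^*+(s^0)^Tx^*}{n\tau_0},\qquad H=\max\{1,\zeta^*\}+\varpi .$$

**Lemma 3** *If $(z,\tau)$ is admissible, $t=\tau/\tau_0$ and $z^*\in\mathcal F^*$, then*
$$t\,(x^Ts^0+s^Tx^0)+(1-t)(x^Ts^*+s^Tx^*)\le(1+4\kappa)Hn\tau . \tag{14}$$

*Proof* Let $z'=tz^0+(1-t)z^*\ge0$. Then $A(z-z')=0$ and $(x-x')(s-s')\le xs+x's'$. By (2), the left-hand side of (14) satisfies
$$x^Ts'+s^Tx'=x^Ts+x'^Ts'-(x-x')^T(s-s')\le(1+4\kappa)(x^Ts+x'^Ts').$$
Finally, $x^Ts\le\varpi n\tau$ and $x'^Ts'=n\tau\,(t+(1-t)\zeta^*)$. □

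The infeasibility of the starting point is measured by
$$\phi=\min\{\|g/z^0\|_\infty: Ag=r^0\}.$$
Fix $z^*\in\mathcal F^*$ and set
$$\Gamma=\frac{(1+\sqrt{2+4\kappa})(1+4\kappa)H\phi\,n}{\sqrt{(1+2\kappa)(1-\beta)}},\qquad \Lambda=\frac{2(1+2\kappa)(\sqrt{2n}+\Gamma)}{\sqrt{1-\beta}},\qquad \theta_0=\frac1{2(1+\sigma)\Lambda}. \tag{15}$$
Note that $\Lambda\ge4$.

**Lemma 4** *At every iteration,*
$$\|E(\theta)\|\le\frac{(1-\beta)\tau}{2(1+2\kappa)}\Big(\frac\theta{\theta_0}\Big)^{m+1}\qquad\text{for }0\le\theta\le\theta_0 .$$

*Proof* Let $g^0$ attain the minimum defining $\phi$, and put $g=tg^0$ with $t=\tau/\tau_0$. Then $Ag=r(\bar z)$ and $|g|\le t\phi z^0$. By (3) and (14),
$$\|g\|_{\bar z}\le\frac{t\phi\,(\bar x^Ts^0+\bar s^Tx^0)}{\sqrt{(1-\beta)\tau}}\le\frac{(1+4\kappa)H\phi\,n\sqrt\tau}{\sqrt{1-\beta}} .$$
Normalize by setting
$$\nu=\frac{\sqrt{1+2\kappa}}{2\sqrt{1-\beta}},\qquad \omega_i=\frac{\nu\,\|w^i\|_{\bar z}}{\sqrt\tau}.$$
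The Cauchy–Schwarz inequality gives $\|u^jv^l+u^lv^j\|\le\|w^j\|_{\bar z}\|w^l\|_{\bar z}$. Hence
$$\frac{2\nu^2}\tau\|h^i\|\le\sum_{j+l=i}\omega_j\omega_l, \tag{16}$$
where $1\le j,l\le m$. Apply (5) to (8) with the particular solution $c_ig$. Using $\|\sqrt{\bar x\bar s}\|\le\sqrt{2n\tau}$, $\bar x\bar s\ge(1-\beta)\tau e$ and (16), we get
$$\omega_i\le\frac\Lambda4|c_i|+\sum_{j+l=i}\omega_j\omega_l,\qquad 1\le i\le m .$$

Let $S_i=\sum_{j=1}^i\omega_j\theta_0^j$ and $S_0=0$. Since $\sum_{i\ge1}|c_i|\theta_0^i=(1+\sigma)\theta_0+\sigma\theta_0^2\le1/\Lambda$, summation gives
$$S_i\le\tfrac14+S_{i-1}^2,\qquad 1\le i\le m.$$
Thus $S_m\le\frac12$. For $\theta\le\theta_0$, (16) now yields
$$\frac{2\nu^2}{\tau}\|E(\theta)\|\le\Big(\frac{\theta}{\theta_0}\Big)^{m+1}S_m^2\le\frac14\Big(\frac{\theta}{\theta_0}\Big)^{m+1}. \qquad\square$$

### 4.2 Global convergence and polynomial complexity

The complexity bounds concern two kinds of starting points. The point $z^0$ is *almost feasible* if $\Gamma\le2\sqrt n$ for some $z^*\in\mathcal F^*$. This is condition (61) of [4], and it holds when $r^0=0$. The point is *sufficiently large* if $z^0\ge\gamma z^*$ for some $z^*\in\mathcal F^*$ and a given $\gamma>0$. Put
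$$\hat\gamma=\frac{1+1/\sqrt2+\max\{1,2/\gamma\}}{3+1/\sqrt2}\,\max\Big\{1,\frac{|1-\gamma|}\gamma\Big\},\qquad \eta=\big(\beta(1-\beta/\sqrt8)\big)^{1/(m+1)} .$$

**Theorem 2** *Let the HLCP be $P_*(\kappa)$ and solvable, and let $\sigma\in\{0,1\}$ and $m\ge1+\sigma$. For every $z^0>0$ with $\|x^0s^0-\tau_0e\|\le\beta\tau_0$, the sequences $(\tau_k)$, $(\mu_k)$ and $(r^k)$ converge to zero. Moreover,*
$$K_\varepsilon\le\left\lceil\frac{C_\chi\,M^{1+\chi}}{(1-\beta)\,\eta}\Big(L_\varepsilon+\frac\beta{\sqrt n}\Big)\right\rceil, \tag{17}$$
*with $\chi=0$ and $C_0=14$ if $z^0$ is almost feasible, and with $\chi=1$ and $C_1=48\hat\gamma$ if $z^0$ is sufficiently large.*

*Proof* We claim that $\theta^+\ge\eta\theta_0$. Since $\eta<1$, we may suppose that $\theta^+\le\theta_0$. Then $\tau^+\ge(1-(1+\sigma)\theta_0)\tau\ge\frac78\tau$. By (12) and Lemma 4,
$$\Big(\frac{\theta^+}{\theta_0}\Big)^{m+1}\ge\frac74\cdot\frac{(1+2\kappa)\Delta}{1-\beta}=\frac74\cdot\frac{1+2\kappa}{1+\sqrt8\kappa}\,\eta^{m+1}\ge\eta^{m+1},$$
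which proves the claim. Therefore $\tau^+\le\exp(-\eta/(2\Lambda))\,\tau$. This gives the three limits, and (13) applies with $\Theta=2\Lambda/\eta$. It remains to bound $\Lambda$.

If $z^0$ is almost feasible, (15) gives $\Lambda\le7M/(1-\beta)$.

If $z^0\ge\gamma z^*$, then $\zeta^*\le2/\gamma$, and the choice $g=z^0-z^*$ shows that $\phi\le\max\{1,|1-\gamma|/\gamma\}$. Hence $H\phi\le(3+1/\sqrt2)\hat\gamma$. Since $1+\sqrt{2+4\kappa}\le(1+\sqrt2)\sqrt{1+2\kappa}$, we get
$$\Gamma\le\frac{9\hat\gamma(1+4\kappa)n}{\sqrt{1-\beta}}.$$
Also $\sqrt{2n}\le n\le2\hat\gamma n$. Thus
$$\Lambda\le\frac{22\hat\gamma\,(1+2\kappa)(1+4\kappa)\,n}{1-\beta}\le\frac{24\hat\gamma M^2}{1-\beta}. \qquad\square$$

The constants that correspond to $C_0$ and $C_1$ in [4, Theorem 6] are larger, namely $20(1+\sigma)2^{1/(m+1)}$ and $60(1+\sigma)\hat\gamma\,2^{1/(m+1)}$. The bound printed there omits the exponent $1+\chi$ of $M$. This is a misprint: the exponent appears in the last display of its proof, and both the abstract of [4] and the paragraph following that proof give $O((1+\kappa)^2nL)$ for large starting points. That is the statement proved here.

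### 4.3 Superlinear convergence

In this subsection, either $\sigma=1$, or $\sigma=0$ and the HLCP is nondegenerate. We consider a run that does not stop. At iteration $k$ we write $\tau=\tau_k$ and $\rho_k=\tau^{1/(1+\sigma)}$, and $\bar z$, $w^i$ are the vectors computed at that iteration. Theorem 2 gives $\rho_k\to0$. The symbol $O(\cdot)$ refers to $k\to\infty$, with constants independent of $k$.

Number the coordinates of $z$ by $j=1,\dots,2n$. Let $j'$ be the coordinate complementary to $j$, so that the products $z_jz_{j'}$ are the entries of $xs$.

We use Hoffman's error bound [6] in the following form. *If the polyhedron $\mathcal P=\{y\ge0:Gy=d\}$ is nonempty, there is a constant $C$ such that $\operatorname{dist}(z,\mathcal P)\le C\|Gz-d\|$ for all $z\ge0$.*

**Lemma 5** *There are nonnegative integers $a_1,\dots,a_{2n}$, independent of $k$, such that*
$$a_j+a_{j'}=1+\sigma,\qquad \bar z_j=O(\rho_k^{a_j}),$$
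*and $z_j^*=0$ whenever $z^*\in\mathcal F^*$ and $a_j>0$.*

*Proof* Let $B$ be the set of coordinates that are positive in at least one solution. The first term of (14) shows that $\bar z=O(1)$. The second shows that $\bar z_{j'}=O(\tau)$ for every $j\in B$. Since $\bar z_j\bar z_{j'}\ge(1-\beta)\tau$, the set $B$ contains no complementary pair.

Put $a_j=0$ and $a_{j'}=1+\sigma$ for $j\in B$. If the HLCP is nondegenerate, this covers all coordinates and we are done.

Otherwise $\sigma=1$, and we put $a_j=1$ for the remaining coordinates. It suffices to show that $\bar z_j=O(\sqrt\tau)$ for $j\notin B$. At each iteration, form a set $I$ by choosing a smaller coordinate of $\bar z$ from each complementary pair. Then $\bar z_I=O(\sqrt\tau)$ by (3). There are finitely many possible sets $I$, so we need only consider those that occur infinitely often. For such a set, the polyhedron
$$\mathcal P_I=\{y\ge0:Ay=b,\ y_I=0\}\subseteq\mathcal F^*$$
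is nonempty, because it contains an accumulation point of the corresponding points $\bar z$. Hoffman's bound gives
$$\operatorname{dist}(\bar z,\mathcal P_I)=O(\|\bar z_I\|+\|r(\bar z)\|)=O(\sqrt\tau).$$
The coordinates outside $B$ vanish on $\mathcal P_I$, which completes the proof. □

The next lemma takes the place of the Stoer–Wechs theorem.

**Lemma 6** *For $1\le i\le m$ we have $w^i=O(\rho_k^i)$.*

*Proof* For a variable $\rho>0$, let $T(\rho)=\operatorname{diag}(\rho^{a_j})$, and define the rescaled predictor
$$y(\rho)=(p(\rho),q(\rho))=T(\rho)^{-1}\,\bar z(1-\rho/\rho_k).$$
In these variables the identities (9) read
$$p(\rho)q(\rho)=\frac{\bar x\bar s}\tau+\frac{E(1-\rho/\rho_k)}{\rho^{1+\sigma}},\qquad AT(\rho)\,y(\rho)=b+\rho^{1+\sigma}\frac{r^0}{\tau_0}. \tag{18}$$
The term containing $E$ vanishes to order $m+1$ at $\rho=\rho_k$. Lemma 5 gives $y(\rho_k)=O(1)$. Since $p(\rho_k)q(\rho_k)\ge(1-\beta)e$, also $1/y(\rho_k)=O(1)$.

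Row operations on $Az=b$ do not change the iterates. We may therefore assume that $A$ is in reduced row echelon form when its columns are listed in order of nondecreasing $a_j$. Every row has a pivot, since $A$ has rank $n$. Let $\pi_l$ be the exponent $a_j$ of the pivot column of row $l$. Then $A_{lj}=0$ whenever $a_j<\pi_l$. If $\pi_l>0$, then $b_l=(Az^*)_l=0$ for $z^*\in\mathcal F^*$, by the last assertion of Lemma 5.

Dividing row $l$ of the second equation in (18) by $\rho^{\pi_l}$ gives
$$\hat A(\rho)\,y(\rho)=\hat b(\rho), \tag{19}$$
where $\hat A$ and $\hat b$ do not depend on $k$ and have the following properties.

1. Their entries are polynomials in $\rho$.
2. The pivot columns of $\hat A(\rho)$ form the identity matrix.
3. The matrix $\hat A(\rho)$ is $P_*(\kappa)$ for every $\rho>0$. Indeed, its null space is $T(\rho)^{-1}\ker A$, and $T(\rho)^{-1}$ divides all the products $u_iv_i$ by the same number $\rho^{1+\sigma}$.

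For $1\le i\le m$, differentiate (19) and the first equation of (18) $i$ times at $\rho=\rho_k$. With all functions evaluated at $\rho_k$, Leibniz's rule gives
$$q\,p^{(i)}+p\,q^{(i)}=-\sum_{j=1}^{i-1}\binom ij p^{(j)}q^{(i-j)},\qquad \hat A\,y^{(i)}=\hat b^{(i)}-\sum_{j=1}^{i}\binom ij\hat A^{(j)}y^{(i-j)} .$$
This is a system of the form (4), with matrix $\hat A(\rho_k)$, at the point $y(\rho_k)$.

Suppose that $y,\dots,y^{(i-1)}$ are $O(1)$. Then both right-hand sides are $O(1)$, by property 1. By property 2, the second equation has a particular solution $g=O(1)$, supported on the pivot coordinates. By property 3, estimate (5) applies. Since $y$ and $1/y$ are $O(1)$, it gives $y^{(i)}=O(1)$. By induction, this holds for all $i\le m$.

Finally, $T$ is a polynomial, so
$$i!\,(-\rho_k)^{-i}\,w^i=\frac{d^i}{d\rho^i}\big[T(\rho)y(\rho)\big]_{\rho=\rho_k}=O(1). \qquad\square$$

**Theorem 3** *Let the HLCP be $P_*(\kappa)$ and solvable, and let $z^0>0$ satisfy $\|x^0s^0-\tau_0e\|\le\beta\tau_0$. Suppose that either $\sigma=1$ and $m\ge2$, or $\sigma=0$, $m\ge1$ and the HLCP is nondegenerate. Then Algorithm 1 either stops at a solution or satisfies*
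$$\tau_{k+1}=O\big(\tau_k^{(m+1)/(1+\sigma)}\big).$$
*In the latter case, the sequences $(\tau_k)$, $(\mu_k)$ and $(|r_i^k|)$, for each $i$ with $r_i^0\ne0$, converge to zero with a common Q-order of at least $(m+1)/(1+\sigma)$. The other components of the residual are identically zero.*

*Proof* Lemma 6 gives $h^i=O(\rho_k^i)$. By (12),
$$\Delta\,\tau_{k+1}\le\sum_{i=m+1}^{2m}\|h^i\|=O(\rho_k^{m+1}).$$
The remaining assertions follow from $(1-\beta)\tau_k\le\mu_k\le(1+\beta)\tau_k$ and $r^k=(\tau_k/\tau_0)r^0$. □
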